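\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\hg}{\hat g}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ball}{\mathbb B}

\title{Normalization Is Enough:\\ Near-Optimal Evasion of Saddle Points with Predetermined Step Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized Gradient Descent (NGD) moves a prescribed distance against the gradient. It has no momentum and never sees a function value or a gradient norm. We construct a schedule of step lengths and noise injections, fixed before the run, under which NGD finds an $\epsilon$-second-order stationary point of any lower-bounded function with Lipschitz gradient and Hessian in $\tO(\epsilon^{-7/4})$ steps. The dependence on the dimension is polylogarithmic. This is the rate of accelerated gradient methods, and it matches the high-dimensional lower bound for all first-order algorithms up to logarithmic factors. For strict-saddle functions, the last iterate converges to a local minimum at an accelerated linear rate. The proof rests on a variant of the Chebyshev stepsizes that tolerates relative errors, and on a recursion that recovers, without detecting it, whenever normalization destabilizes these steps.
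\end{abstract}

\section{Introduction}
Gradients are small near a saddle point, so it is tempting to discard their size. \citet{levy} studied this idea through the iteration
\begin{equation}\label{eq:ngd}
x_{t+1}=x_t-\eta_t\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|}+\theta_t n_t ,
\end{equation}
called Saddle-NGD, with a constant step length and occasional isotropic noise $n_t$. In terms of a gradient tolerance $\epsilon$, the guarantee proved there is $\tO(\epsilon^{-3})$ steps, provided $\epsilon=\tO(1/d)$. That paper ends by asking how fast saddles can be evaded, and whether some other first-order method beats Saddle-NGD.

Faster methods were soon found. Perturbed gradient descent needs $\tO(\epsilon^{-2})$ steps \citep{jin17}, and momentum or Hessian-vector products reduce this to $\tO(\epsilon^{-7/4})$ \citep{aabhm,cdhs,jin18}. The exponent $7/4$ is now known to be optimal for first-order algorithms in high dimension, even if they are randomized and only seek a small gradient \citep{zhou,zhang26}. All of these faster methods use gradient magnitudes. One might conclude that \eqref{eq:ngd} throws away too much to compete with them.

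We prove that it does not. For suitable nonnegative numbers $(\eta_t,\theta_t)$, written down before the first query, iteration \eqref{eq:ngd} finds an $\epsilon$-second-order stationary point in $\tO(\epsilon^{-7/4})$ steps. No assumption is made on the spectrum of the Hessian beyond a bound on its norm. Thus, once the schedule may vary with time, no first-order method has a better high-dimensional exponent than Saddle-NGD. The power of the logarithm in our bound is very large, so the result describes what the iteration can do in principle and is not a practical recipe.

The difficulty is that a normalized step is a gradient step of size $h_t=\eta_t/\|\nabla f(x_t)\|$, and the schedule does not control the denominator. Acceleration without momentum depends on cancellation between short steps and very long ones. A long step taken at the wrong moment multiplies the gradient by the condition number, and \eqref{eq:ngd} can neither notice this nor restart. Three ideas overcome this.
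\begin{itemize}
\item We raise the Chebyshev stepsizes to a power slightly below one and put them in a shifted bit-reversal order. The resulting list is stable under arbitrary relative errors of inverse polylogarithmic size.
\item Normalization can destabilize this list only if it has already made a definite amount of progress on the gradient norm. That happens only polylogarithmically often, and each time the damage is confined to a much shorter length scale. We can therefore afford to repair it recursively whether or not it occurred.
\item Near a saddle the gradient has an unknown size. We sweep down through the length scales until negative curvature takes hold, and then sweep up to amplify it.
\end{itemize}

\subsection{Related Work}
\citet{goffin} analyzed NGD with geometrically decreasing step lengths, and \citet{hls} studied it for quasi-convex objectives. \citet{murray} bound the time that the continuous normalized flow spends near a saddle. Gradient directions also arise in optimization from comparisons. In that model \citet{zhangli} find second-order stationary points with $\tO(d^{1.5}\epsilon^{-2.5})$ comparisons, \citet{wang} extract second-order information to find stationary points, and \citet{richtarik} obtain near-optimal convex rates. Those algorithms store and process their observations. For non-convex functions we know of no earlier method, with or without memory, that beats $\epsilon^{-2}$ direction queries without a polynomial factor in $d$.

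Acceleration by stepsizes alone goes back to \citet{young} for quadratics; see \citet{ap} for the convex theory. Stable orderings of the steps were studied by \citet{lf} and \citet{agz}, and bit-reversal orderings by \citet{fr}. The closest result to ours is that of \citet{hejiang}. They show that predetermined stepsizes let \emph{unnormalized} gradient descent find a small gradient in $O(\epsilon^{-7/4})$ steps. There the numbers $h_t$ are prescribed exactly, which is what normalization rules out.

We borrow several ideas. The view of NGD as an approximate power method on the gradient is from \citet{levy}. Recursive repair of long steps by short ones appears in \citet{bsls}. The Moreau envelope as a potential is from \citet{dd}, and the coupling of two perturbed trajectories is from \citet{jin17}.

\section{Setting and Assumptions}
Let $f:\reals^d\to\reals$ be twice differentiable, with $f(x_0)-\inf f\le\Delta$ and
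\[
\|\nabla^2f(x)\|\le\beta,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|\qquad\text{for all }x,y .
\]
Norms are Euclidean or spectral, and $\Ball(x,r)$ is a closed ball. We write $g_t=\nabla f(x_t)$. The algorithm sees only $\hg_t=g_t/\|g_t\|$, with $\hg_t=0$ if $g_t=0$. The vectors $n_t$ in \eqref{eq:ngd} are independent and uniform in the unit ball.

A point $x$ is an \emph{$\epsilon$-second-order stationary point} ($\epsilon$-SOSP) if
\[
\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}.
\]
We assume throughout that $0<\epsilon\le\beta^2/\rho$.

\paragraph{Strict saddles.} Following \citet{ge}, $f$ is \emph{$(\alpha,\gamma_*,\nu,r_*)$-strict-saddle} if every $x$ with $\|\nabla f(x)\|<\nu$ and $\lambda_{\min}(\nabla^2f(x))>-\gamma_*$ lies within $r_*$ of a local minimum $x^*$ such that $f$ is $\alpha$-strongly convex on $\Ball(x^*,2r_*)$. We take $\alpha\le\beta$. This property is used only for Corollary~\ref{cor:main}.

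\section{The Schedule and Main Results}
Fix a failure probability $\xi\in(0,1)$ and a large absolute constant $C_0$. Put
\[
\gamma=\sqrt{\rho\epsilon},\qquad \kappa=\frac\beta\gamma,\qquad Q=1+\frac{\rho^2\Delta}{\gamma^3},\qquad K=\Big\lceil\big(2\log(3d\kappa Q/\xi)\big)^{C_0}\Big\rceil,
\]
\[
N=K^{230},\qquad s_j=2^{-j}K^{-340}\gamma/\rho\quad(j\ge0).
\]
\textbf{Notation.} $O(\cdot)$ hides absolute constants and $\tO(\cdot)$ hides powers of $K$. We take $C_0$ so large that $K\ge C\log^C(Kd\kappa Q/\xi)$ for each of the finitely many absolute constants $C$ needed below. We use this without comment.

The schedule is made of lists of step lengths. The \emph{length} of a list is $\sum_t\eta_t$, and its \emph{spread} is $(\sum_t\eta_t^2)^{1/2}$. Commas denote concatenation, and $(\cdot)^{\times m}$ denotes $m$ repetitions.

\paragraph{Sprints.} For $r\ge\ell>0$, let $q=2^k$ be the least power of two with $q^2\ge28r/\ell$. For an integer $t\ge0$ with binary digits $t_0,t_1,\dots$, least significant first, define
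\[
\varphi(t)=\sum_{i<k}t_i2^{-i-1},\qquad \alpha_t=\mathrm{dist}\big(\varphi(t)-\tfrac13,\mathbb Z\big),\qquad b_t=(\sin^2\pi\alpha_t)^{-(1-1/k)} .
\]
With $B=\sum_{t<q}b_t$, the \emph{sprint} $\cS_\ell(r)$ is the list $\eta_t=rb_t/(NB)$, $0\le t<Nq$.

\paragraph{Rounds, cleaners and walks.} These are, respectively,
\begin{align*}
\cR_\ell(r)&=\big(\cS_\ell(r),\ \cC_\ell(r/\sqrt N)\big),\\
\cC_\ell(s)&=\begin{cases}\text{the empty list}&\text{if }s\le K^{-8}\ell,\\ \big(\cR_\ell(K^9s)^{\times K^7},\ \cC_\ell(s/2)\big)&\text{otherwise,}\end{cases}\\
\cW(s,m)&=\big(\cC_{s/\kappa}(s),\ s/m^2\big)^{\times m^3}.
\end{align*}
The recursion ends because $K^9/\sqrt N<1/2$. We call the entries $s/m^2$ the \emph{single steps} of the walk. We only consider cleaners with $s/\ell\le\kappa$ and sprints with $r/\ell\le K^9\kappa$.

To \emph{execute} a list means to apply \eqref{eq:ngd} with these $\eta_t$ and with $\theta_t=0$. A \emph{noise step} of radius $\theta$ has $\eta_t=0$ and $\theta_t=\theta$.

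\begin{algorithm}[h]
\caption{One epoch of scheduled Saddle-NGD}\label{alg}
\begin{algorithmic}
\STATE \textbf{Phase I.} For $i=0,1,\dots,2K^8$, with $r_i=(1-K^{-7})^iK^{42}s_0$:
\STATE \qquad take a noise step of radius $e^{-K/8}r_i$ (radius $e^{-K/16}r_i$ if $i=K^8$);
\STATE \qquad execute $\cR_\ell(r_i)$ with $\ell=r_i/(K^2\kappa)$.
\STATE \textbf{Phase II.} For $j=4K,4K-1,\dots,0$: execute $\cW(s_j,K^{56})$, called \emph{stage} $j$.
\STATE \textbf{Phase III.} Execute $\cW(s_0,K)$ and then $\cC_{s_0/\kappa}(s_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run $\lceil K^{640}Q\rceil$ epochs of Algorithm~\ref{alg}. This takes
\[
\tO(\sqrt\kappa\,Q)=\tO\left(\frac{\Delta\,\beta^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{\beta^{1/2}}{(\rho\epsilon)^{1/4}}\right)
\]
steps. With probability at least $1-\xi$, at least $99\%$ of the epochs begin at an $\epsilon$-SOSP.
\end{theorem}

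In particular, stopping at the start of a uniformly random epoch gives an $\epsilon$-SOSP with probability at least $0.99-\xi$, so no stopping test is needed. For strict-saddle functions the guarantee holds at the last iterate.

\begin{corollary}\label{cor:main}
Let $f$ also be $(\alpha,\gamma_*,\nu,r_*)$-strict-saddle, and set $\epsilon=\frac12\min\{\nu,\gamma_*^2/\rho,\alpha^2/\rho,\rho r_*^2\}$. For every $\delta>0$ there is a predetermined schedule with
\[
T=\tO\Big(\sqrt\kappa\,\Big(Q+\log\big(2+\tfrac{\epsilon^2}{\alpha\delta}\big)\Big)\Big)
\]
steps such that, with probability at least $1-\xi$, some local minimum $x^*$ satisfies $\|x_T-x^*\|\le r_*$ and $f(x_T)-f(x^*)\le\delta$.
\end{corollary}

With the other parameters fixed, this is $\mathrm{polylog}(d)\cdot\log(1/\delta)$ steps, compared with $\tO(d^3+\delta^{-3/2})$ in \citet{levy}.

The iterates do not change if $f$ is replaced by $\phi\circ f$ for any differentiable $\phi$ with $\phi'>0$. Both results therefore hold, as statements about $f$, when we only have access to an unknown monotone distortion of $f$.

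\section{Analysis Overview}
Consider an epoch that begins at $x$, reaches Phase III at $y$, and ends at $x'$. Put
\[
H=\nabla^2f(x),\qquad \chi=\max\{\gamma,-\lambda_{\min}(H)\},\qquad \sigma=\min_{\Ball(y,s_0)}\|\nabla f\| .
\]
The first lemma turns large gradients into descent.

\begin{lemma}\label{lem:large}
For every value of the noise,
\[
f(x')\le f(x)-\frac{s_0}{12}\big(\|\nabla f(x')\|+2\sigma\big)+2K^{40}\chi s_0^2 .
\]
The same holds for Phase III alone, with $y=x$ and with $s_0$ replaced everywhere by any $s_j$.
\end{lemma}

The second says that the iterates stay near a local minimum and converge to it.

\begin{lemma}\label{lem:local}
In the setting of Corollary~\ref{cor:main}, suppose that an epoch begins at an $\epsilon$-SOSP. Let $x^*$ be the local minimum given by the strict-saddle property, and put
\[
U_j=\{z\in\Ball(x^*,2r_*):f(z)-f(x^*)\le4^{-j}\epsilon^2/(2\alpha)\}.
\]
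Then $U_0\subset\Ball(x^*,r_*)$, and this epoch and all later ones end in $U_0$. Moreover, $K^{341}$ repetitions of Phase III, with $s_j$ in place of $s_0$, take every point of $U_j$ into $U_{j+1}$.
\end{lemma}

The third says that near a saddle, Phases I and II produce a large gradient.

\begin{lemma}\label{lem:saddle}
If $\lambda_{\min}(H)<-\gamma$ and $\|\nabla f(x)\|\le K^{41}\chi s_0/2$, then $\sigma\ge K^{41}\chi s_0/3$ with probability at least $1-e^{-K/40}$.
\end{lemma}

By Lemmas~\ref{lem:large} and~\ref{lem:saddle}, with high probability each epoch that does not begin at an $\epsilon$-SOSP lowers $f+\frac{s_0}{12}\|\nabla f\|$ by $\gamma^3/\rho^2$, up to powers of $K$. An epoch has $\tO(\sqrt\kappa)$ steps, and Theorem~\ref{thm:main} follows. Appendix~\ref{app:main} gives the details, and also verifies the following sizes.

\begin{lemma}\label{lem:size}
The sprint $\cS_\ell(r)$ has length $r$, entries at most $r/N$, and at most $11N\sqrt{r/\ell}$ steps. The cleaner $\cC_\ell(s)$ has length at most $4K^{16}s$, entries at most $K^9s/N$, and at most $K^{12}N\sqrt{s/\ell}$ steps. An epoch has $\tO(\sqrt\kappa)$ steps, and $\sum_t(\eta_t+\theta_t)\le R/2$ over an epoch, where $R=K^{185}s_0$.
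\end{lemma}

We will often bound the squared spread of a list by its length times its largest entry.

\section{Analysis}
On $\Ball(x,R)$ the Hessian differs from $H$ by at most $\zeta_0:=\rho R=K^{-155}\gamma$. Throughout the epoch we therefore have
\begin{equation}\label{eq:power}
g_{t+1}=(I-h_tH)g_t+\mu_t,\qquad h_t=\frac{\eta_t}{\|g_t\|},\qquad \|\mu_t\|\le\zeta_0\eta_t+\beta\theta_t .
\end{equation}
In a gradient step, $\mu_t=\eta_t(H-\bar H_t)\hg_t$, where $\bar H_t$ is the average Hessian on the segment $[x_t,x_{t+1}]$. If $g_t=0$, we read the denominator of $h_t$ as a sufficiently small positive number. We write $H_+$ for the positive semidefinite part of $H$.

\subsection{Reducing the Gradient Norm}\label{sec:clean}
We will apply the same argument to several projections of $g_t$, so we state it abstractly. A \emph{run} along a list $(\eta_t)_{t<T}$ is a sequence of vectors with
\[
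w_{t+1}=(I-h_tA)w_t+e_t,\qquad h_t=\eta_t/\Gamma_t,
\]
where $0\preceq A\preceq\beta I$, $\Gamma_t>0$ and $\Gamma_t\ge\|w_t\|$. Its \emph{clock} is $\tau=\sum_{t<T}h_t$. It has \emph{drift} $\zeta$ if $\|e_t\|\le\zeta\eta_t$ for all $t$, and \emph{slack} $\omega$ if $\Gamma_t\le\|w_t\|+\omega$ for all $t$. By \eqref{eq:power},
\begin{equation}\label{eq:crude}
\text{between noise steps, $(g_t)$ is a run with $A=H_+$, drift $2\chi$ and arbitrarily small slack.}
\end{equation}

Call a vector \emph{$(G,s)$-small} if it equals $p+Az$ with $\|p\|\le G$ and $\|z\|\le s$. For the gradient of a quadratic with Hessian $A$, this says that some point within distance $s$ has gradient norm at most $G$. Our first lemma holds however unstable the steps are.

\begin{lemma}\label{lem:clock}
Consider a run with clock $\tau$ along a list of spread at most $a$. If $w_0=p+Az$, then $w_T$ is $\big(\|e^{-\tau A}p\|+\sum_t\|e_t\|,\ \|z\|+a\big)$-small.
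\end{lemma}
\begin{proof}
Put $u_t=w_t/\Gamma_t$, so that $\|u_t\|\le1$. Work in an eigenbasis of $A$. In a coordinate $i$ with eigenvalue $\lambda$, the inequality $1-2h_t\lambda\le e^{-2h_t\lambda}$ gives
\[
|w_{t+1}^{(i)}|\le\Big(e^{-2h_t\lambda}(w_t^{(i)})^2+\lambda^2\eta_t^2(u_t^{(i)})^2\Big)^{1/2}+|e_t^{(i)}| .
\]
By induction and the triangle inequality in $\reals^2$,
\[
|w_T^{(i)}|\le\Big[e^{-\tau\lambda}|p^{(i)}|+\sum_t|e_t^{(i)}|\Big]+\lambda\Big[|z^{(i)}|+\Big(\sum_t\eta_t^2(u_t^{(i)})^2\Big)^{1/2}\Big].
\]
As vectors indexed by $i$, the two brackets obey the two claimed norm bounds. Multiply both by a number in $[-1,1]$, depending on $i$, to get the decomposition of $w_T$.
\end{proof}

Next we state the property for which sprints were designed. Fix a sprint $\cS_\ell(r)$ and a level $G\ge\beta\ell$. Call $(h_i)_{i<t}$ \emph{admissible} if $|h_i-\eta_i/G|\le\eta_i/(2KG)$ for all $i<t$. Put $P_{i,t}(\lambda)=\prod_{i\le j<t}(1-h_j\lambda)$, and let $\|\cdot\|_\infty$ be the supremum on $[0,\beta]$.

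\begin{lemma}\label{lem:robust}
Every admissible sequence satisfies $\|P_{0,t}\|_\infty\le K$ and $\sum_{i<t}\eta_i\|P_{i+1,t}\|_\infty\le Kr$. If $(h_i')$ is also admissible and $|h_i-h_i'|\le\varrho\,\eta_i/G$ for all $i<t$, then both bounds hold for $P-P'$ with an extra factor $2K\varrho$.
\end{lemma}

The proof is in Appendix~\ref{app:robust}. We use the lemma through the identity
\begin{equation}\label{eq:duhamel}
w_t=P_{0,t}(A)w_0+\sum_{i<t}P_{i+1,t}(A)e_i .
\end{equation}
Call a run along a sprint \emph{steady at level $G$} if $\|w_0\|\le G$ and $\|e^{-\tau A}w_0\|\ge(1-K^{-6})G$, where $\tau$ is its actual clock.

\begin{lemma}\label{lem:steady}
Consider a run along $\cS_\ell(r)$ with drift $\zeta$ and slack $\omega$. Suppose that $\|w_0\|\le G$, $\beta\ell\le G$, $\zeta r\le K^{-4}G$ and $\omega\le2K^{-2}G$.
\begin{enumerate}
\item[(a)] If it is not steady at level $G$, then $w_T$ is $\big((1-K^{-6})G+\zeta r,\ r/\sqrt N\big)$-small.
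\item[(b)] If it is steady, then $\|\min(1,\tau A)w_0\|\le2K^{-3}G$, and $|\Gamma_t-G|\le6K^{-2}G$ for all $t<T$. In particular, $(h_t)$ is admissible and $r/(2G)\le\tau\le2r/G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:clock} with $z=0$. For (b), the inequality $\min(1,u)^2\le2(1-e^{-2u})$ for $u\ge0$ gives
\[
\|\min(1,\tau A)w_0\|^2\le2\big(\|w_0\|^2-\|e^{-\tau A}w_0\|^2\big)\le4K^{-6}G^2 .
\]
Suppose that the bound on $\Gamma_i$ holds for $i<t$, so that $(h_i)_{i<t}$ is admissible. Then
\[
|P_{0,t}(\lambda)-1|\le(K+1)\min(1,\tau\lambda).
\]
For $\tau\lambda\le1$ this holds because all factors of $P_{0,t}(\lambda)$ lie in $[0,1]$, and otherwise it follows from Lemma~\ref{lem:robust}. By \eqref{eq:duhamel},
\[
\|w_t-w_0\|\le2(K+1)K^{-3}G+K\zeta r\le3K^{-2}G .
\]
Since $(1-K^{-6})G\le\|w_0\|\le G$ and $\omega\le2K^{-2}G$, the bound on $\Gamma_t$ follows.
\end{proof}

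The next lemma is the heart of the paper. It turns a small gradient somewhere nearby into a small gradient at the iterate.

\begin{lemma}\label{lem:clean}
Consider a run along $\cC_\ell(s)$ with drift $\zeta$ and slack $\omega$. Suppose that $w_0$ is $(G,s)$-small, where $\beta\ell\le G$, $\zeta s\le K^{-25}G$ and $\omega\le2K^{-2}G$. Then $\|w_T\|\le(1+K^{-7})G$.
\end{lemma}
\begin{proof}
Let $j\ge0$ be the least integer with $2^{-j}s\le K^{-8}\ell$. We prove by induction on $j$ that $\|w_T\|\le(1+K^{-8})^{j+1}G$. This suffices because $j+1\le K/2$. For $j=0$ the list is empty, and $\|w_0\|\le G+\beta s\le(1+K^{-8})G$.

Let $j\ge1$ and $r=K^9s$. The hypotheses persist when $G$ increases or $s$ decreases. So it is enough to show that after the $K^7$ rounds the vector is $((1+K^{-8})G,s/2)$-small.

Together the rounds have length at most $2K^{16}s$ and spread at most $s/2$, and their errors satisfy $\sum\|e_t\|\le2K^{-9}G$. Let $v_i$ be the vector at the start of round $i\ge0$, let $\tau_i$ be the clock of that round's sprint, and put $G_i=\max\{\|v_i\|,G\}$. Call round $i$ \emph{good} if
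\[
\|e^{-\tau_iA}v_i\|\le(1+10K^{-9})G .
\]
If some round is good, apply Lemma~\ref{lem:clock} from its start to the end of the last round. The resulting vector is $((1+12K^{-9})G,s/2)$-small, as required.

\emph{A round whose sprint is steady at level $G_i$ is good.} By Lemma~\ref{lem:clock}, $v_i$ is $((1+2K^{-9})G,2s)$-small. By Lemma~\ref{lem:steady}(b), $\tau_i\ge r/(2G_i)$. Since $\|Ae^{-\tau_iA}\|\le1/\tau_i$,
\[
(1-K^{-6})G_i\le\|e^{-\tau_iA}v_i\|\le(1+2K^{-9})G+4K^{-9}G_i .
\]
This forces $G_i\le2G$, and then the right side is at most $(1+10K^{-9})G$.

\emph{A round that is not good lowers $G_i$.} Its sprint is not steady, so $G<\|e^{-\tau_iA}v_i\|<(1-K^{-6})G_i$. Lemma~\ref{lem:steady}(a) and the induction hypothesis for $\cC_\ell(r/\sqrt N)$ give
\[
\|v_{i+1}\|\le(1+K^{-7})\big((1-K^{-6})G_i+\zeta r\big).
\]
Hence $G_{i+1}\le(1-K^{-6}/2)G_i$.

Finally, $G_0\le G+\beta s\le(1+\kappa)G$. If no round were good, we would get $G\le G_{K^7}\le e^{-K/2}(1+\kappa)G<G$.
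\end{proof}

For a convex quadratic with a minimizer within distance $s$, we may take $\zeta=0$ and $G=\beta\ell$. Lemma~\ref{lem:clean} then says that noiseless NGD reaches gradient norm $2\beta\ell$ in $\tO(\sqrt{s/\ell})$ steps, which is already the accelerated rate.

\subsection{Large Gradients}
We first show that steps of small spread cannot undo much descent.

\begin{lemma}\label{lem:moreau}
Let $t_1\le t_2$ be times in the epoch, and let $a>0$ satisfy $a^2\ge\sum_{t_1\le t<t_2}(\eta_t^2+4R\theta_t)$. Then some $z\in\Ball(x,R)$ has $\|z-x_{t_2}\|\le a$ and $f(z)\le f(x_{t_1})+2\chi a^2$.
\end{lemma}
\begin{proof}
On $\Ball(x,R)$ we have $\nabla^2f\succeq-2\chi I$, so for $u,z$ in this ball
\begin{equation}\label{eq:weak}
f(z)\ge f(u)+\langle\nabla f(u),z-u\rangle-\chi\|z-u\|^2 .
\end{equation}
For $\Lambda\ge4\chi$ put $F(u)=\min_{z\in\Ball(x,R)}\{f(z)+\frac\Lambda2\|z-u\|^2\}$. The minimizer $z_\Lambda(u)$ is unique, depends continuously on $\Lambda$, and tends to $u$ as $\Lambda\to\infty$.

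From $F(x_t)\le f(x_t)$ and \eqref{eq:weak} we get $\langle g_t,x_t-z_\Lambda(x_t)\rangle\ge0$. So step $t$ increases the squared distance to $z_\Lambda(x_t)$ by at most $\eta_t^2$ if it is a gradient step. A noise step increases it by at most $4R\theta_t$. Summing, $F(x_{t_2})\le f(x_{t_1})+\Lambda a^2/2$.

If $z_{4\chi}(x_{t_2})$ is within $a$ of $x_{t_2}$, take it as $z$. Otherwise choose $\Lambda$ so that $z=z_\Lambda(x_{t_2})$ is at distance exactly $a$. Then $f(z)\le f(x_{t_1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Write $s=s_0$, $G=\sigma+K^{26}\chi s$ and $a=s\sqrt{2/K}$. This $a$ satisfies the hypothesis of Lemma~\ref{lem:moreau} both for Phases I and II together and for Phase III. Indeed, in either case the single steps contribute at most $s^2/K$. The other gradient steps contribute at most $RK^{42}s/N=K^{-3}s^2$, and the noise steps contribute less than that.

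Since $\|\nabla^2f-H_+\|\le2\chi$ on $\Ball(x,R)$, the vector $\nabla f(y)$ is $(\sigma+2\chi s,s)$-small for $A=H_+$. By \eqref{eq:crude} and Lemma~\ref{lem:clean}, the first cleaner of Phase III ends with gradient norm at most $(1+K^{-7})G$. A single step from a gradient $g$ leads to a $(\|g\|+2\chi s,s)$-small one. Repeating the argument, all $K^3+1$ cleaners end with gradient norm at most $2G$. Thus $\|\nabla f(x')\|\le2G$, and the single steps alone give Phase III a clock $\tau\ge Ks/(2G)$.

Let $z_*$ minimize $f$ on $\Ball(y,s)$. Lemma~\ref{lem:moreau} gives $z\in\Ball(y,a)$ with $f(z)\le f(x)+\chi s^2$. If $\sigma>0$, follow the gradient flow from $z$ for arc length $s/2$. In all cases,
\[
f(z_*)\le f(x)-\sigma s/2+\chi s^2 .
\]

Let $f_{\min}$ be the least value of $f$ at an iterate of Phase III, and put $D=f_{\min}-f(z_*)-K^{40}\chi s^2$. These iterates lie within $K^{20}s$ of $z_*$, so \eqref{eq:weak} gives $\langle g_t,x_t-z_*\rangle\ge D$. Summing
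\[
\|x_{t+1}-z_*\|^2\le\|x_t-z_*\|^2-2h_tD+\eta_t^2
\]
over Phase III yields $D\le s^2/\tau\le2Gs/K$.

Finally, apply Lemma~\ref{lem:moreau} from the best iterate to $x'$, and then \eqref{eq:weak} with $u=x'$. This gives $f(x')\le f_{\min}+2Ga+3\chi a^2$. Combining the three estimates,
\[
f(x')\le f(x)-\frac{\sigma s}2+\frac{2Gs}K+2Ga+(K^{40}+2)\chi s^2\le f(x)-\frac{Gs}3+2K^{40}\chi s^2 .
\]
The claim follows because $\|\nabla f(x')\|+2\sigma\le4G$. For Phase III alone at scale $s=s_j$, use the same proof with $z=y=x$.
\end{proof}

\subsection{Local Minimum}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
The choice of $\epsilon$ gives $\epsilon<\nu$, $\gamma<\gamma_*$, $\gamma\le\alpha$, $\epsilon\le\alpha r_*$ and $R\le r_*$. The first two inequalities show that $x^*$ exists. On $\Ball(x^*,2r_*)$, strong convexity gives
\[
\tfrac\alpha2\|z-x^*\|^2\le f(z)-f(x^*)\le\tfrac1{2\alpha}\|\nabla f(z)\|^2 .
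\]
So the $\epsilon$-SOSP lies in $U_0$, and $U_0\subset\Ball(x^*,r_*)$.

Start at $x\in U_j$ and execute Phase III at scale $s_j$, or a whole epoch if $j=0$. Then $\chi=\gamma$ and $x'\in\Ball(x^*,2r_*)$. If $x'\notin U_{j+1}$, then $\|\nabla f(x')\|>2^{-j-1}\epsilon$. Since $\gamma s_0=K^{-340}\epsilon$, Lemma~\ref{lem:large} then gives
\[
f(x)-f(x')\ge\frac{4^{-j}s_0\epsilon}{25}\ge K^{-341}\cdot\frac{4^{-j}\epsilon^2}{2\alpha}.
\]
Hence both $U_j$ and $U_{j+1}$ are preserved, and $U_{j+1}$ is reached within $K^{341}$ repetitions.
\end{proof}

\subsection{Saddle Points}
\subsubsection*{Intuition}
Noise of radius $\theta$ has a component of only about $\theta/\sqrt d$ along a direction of negative curvature. The errors $\mu_t$ in \eqref{eq:power} could cancel this component. Making them smaller than it is what costs a power of $d$ in a direct power-method analysis. The usual remedy is to compare two nearby trajectories, but two NGD trajectories can separate erratically.

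They do not separate erratically during a steady sprint. We show that a steady sprint almost always makes the negatively curved part of the gradient significant, an event we call \emph{ignition}. A sprint that is not steady lowers the gradient norm, and Phase I keeps pace by lowering its scale. The norm cannot fall forever, so ignition occurs at some scale. Phase II then carries it up to scale $s_0$.

\subsubsection*{Analysis}
Assume the hypotheses of Lemma~\ref{lem:saddle}, so that $\lambda_{\min}(H)=-\chi$. Put $\lambda_0=K^{-9}\chi$, and let $V$ be the span of the eigenvectors of $H$ with eigenvalue at most $-\lambda_0$. Write
\[
g_t=z_t+w_t,\qquad z_t\in V,\quad w_t\in V^\perp,\qquad a_t=\|z_t\| .
\]
Between noise steps, $(w_t)$ is a run on $V^\perp$ with $A=H_+$ and $\Gamma_t=\|g_t\|$. Its errors are
\begin{equation}\label{eq:fine}
e_t=\mathrm{proj}_{V^\perp}\big(\eta_t(H_+-H)\hg_t+\mu_t\big),
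\end{equation}
so it has drift $2\lambda_0$. Any positive upper bound on $a_t$ serves as its slack.

Round $i$ of Phase I starts just after its noise step. We assign it the level $G_i=\chi r_i/K$, so that $2\lambda_0r_i=2K^{-8}G_i$ and $\beta\ell\le G_i/K$. The round \emph{ignites} if $a_t>K^{-2}G_i$ at one of its iterates. It is \emph{stuck} if its sprint is steady at level $G_i$ and $a_t\le K^{-2}G_i$ throughout the sprint, endpoints included.

\paragraph{Part 1: rounds are rarely stuck.}
\begin{lemma}\label{lem:couple}
Conditionally on everything before its noise step, a round is stuck with probability at most $\sqrt d\,e^{-K/8}$.
\end{lemma}
The proof is in Appendix~\ref{app:couple}.

\paragraph{Part 2: some round ignites.}
\begin{lemma}\label{lem:ignite}
With probability at least $1-e^{-K/40}$, some round $i$ starts with $\|w\|\le G_i$ and ignites.
\end{lemma}
\begin{proof}
The noise step of round $i$ changes the gradient by at most $\beta e^{-K/16}r_i\le K^{-8}G_i$. Since $\|\nabla f(x)\|\le G_0/2$, round $0$ starts with $\|w\|\le G_0$.

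Suppose that round $i$ starts with $\|w\|\le G_i$, is not stuck, and does not ignite. Then its sprint is not steady. By Lemmas~\ref{lem:steady}(a) and~\ref{lem:clean}, with slack $K^{-2}G_i$, it ends with
\[
\|w\|\le(1+K^{-7})(1-K^{-6}+2K^{-8})G_i .
\]
So the next round starts with $\|w\|\le(1-K^{-7})G_i=G_{i+1}$. It is therefore enough to bound the probability that some round is stuck, and the probability that the last round starts with $\|g\|\le2G_{2K^8}$. Lemma~\ref{lem:couple} handles the first.

For the second, let $u$ be the iterate just before the noise step of round $K^8$. Put $r=r_{K^8}\le e^{-K}r_0$ and $\theta=e^{-K/16}r$. Let $v$ be a unit eigenvector of $\nabla^2f(u)$ with eigenvalue $-\chi'\le-\chi/2$. For $n$ uniform in the unit ball, $\langle v,n\rangle$ has density at most $\sqrt d$. So, except with probability $2\sqrt d\,e^{-K/32}$,
\[
\big|\langle v,\nabla f(u)\rangle-\chi'\theta\langle v,n\rangle\big|\ge\chi'\theta e^{-K/32}\ge\tfrac12\chi re^{-3K/32}.
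\]

The rest of Phase I, noise included, has length at most $R'=2K^7r$. Apply \eqref{eq:power} with $\nabla^2f(u)$ in place of $H$. A gradient step multiplies $\langle v,g_t\rangle$ by $1+\chi'h_t\ge1$, up to an error of at most $\rho R'\eta_t$. These errors, together with the Taylor error of the present noise step, total at most $\rho R'^2\le e^{-K}\gamma r$. The later noise steps contribute at most $\beta K^7e^{-K/8}r$. Hence the last round starts with
\[
\|g\|\ge\tfrac14\chi re^{-3K/32}>2e^{-K}\chi r\ge2G_{2K^8}.
\]
The total failure probability is at most $(2K^8+1)\sqrt d\,e^{-K/8}+2\sqrt d\,e^{-K/32}\le e^{-K/40}$.
\end{proof}

\paragraph{Part 3: amplification.}
\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Let $i$ be a round as in Lemma~\ref{lem:ignite}, and let $t_0$ be a time in it with $a_{t_0}>K^{-2}G_i$. The rest of the argument is deterministic.

Assign to stage $j$ the level $L_j=K^{41}\chi s_j$. Since $L_0=G_0$ and $L_{4K}<G_{2K^8}$, there is $j_0\le4K$ with $G_i\le L_{j_0}<2G_i$. Fix $j\le j_0$, so that $r_i\le K^{42}s_j$. The steps from the start of round $i$ to the end of stage $j$ have length at most $K^{185}s_j$. Apart from the single steps, each is at most $K^{42}s_j/N$. Their spread is therefore at most $s_j$. With $E_t=\zeta_0\eta_t+\beta\theta_t$, they also satisfy
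\begin{equation}\label{eq:errors}
\sum_tE_t\le\zeta_0K^{185}s_j+\beta K^7e^{-K/16}r_i\le K^{-10}L_j .
\end{equation}

Let $c_t$ be the norm of the component of $g_t$ on the eigenvalues in $(-\lambda_0,0)$. It changes by at most $2\lambda_0\eta_t$ in a gradient step, so $c_{t_0}\le2G_i$. By \eqref{eq:power},
\[
a_{t+1}\ge(1+\lambda_0h_t)(a_t-E_t),\qquad c_{t+1}\le(1+\lambda_0h_t)(c_t+E_t).
\]
In particular, step $t$ multiplies $a/(a+c)$ by at least $1-E_t/a_t$ when this number is positive. The ratio is at least $1/(3K^2)$ at time $t_0$. So, as long as $\sum_{t_0\le u<t}E_u/a_u\le1/2$, we have
\begin{equation}\label{eq:cone}
a_t+c_t\le6K^2a_t,\qquad a_t\ge\frac{a_{t'}}2\Big(1+\lambda_0\sum_{t'\le u<t}h_u\Big)\quad\text{for }t_0\le t'\le t .
\end{equation}

Let period $j_0$ run from $t_0$ to the end of stage $j_0$. For $j<j_0$, let period $j$ be stage $j$. We prove two claims by induction on time.
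\begin{enumerate}
\item[(i)] $a_t\ge K^{-3}L_j$ throughout period $j$.
\item[(ii)] $a_t\ge L_j$ at some iterate of stage $j$.
\end{enumerate}
If (i) holds before time $t$, then \eqref{eq:errors} gives $\sum_{t_0\le u<t}E_u/a_u\le(4K+1)K^{-7}$, so \eqref{eq:cone} holds at time $t$. This gives (i) at time $t$: take $t'=t_0$ if $j=j_0$, and otherwise take the time given by (ii) in stage $j+1$.

Now suppose that (ii) fails in stage $j$. The component of $g_t$ on the nonnegative eigenvalues is a run with errors at most $E_t$, and it has norm at most $G_i$ at the start of round $i$. By Lemma~\ref{lem:clock} and \eqref{eq:errors}, it is $(2L_j,s_j)$-small throughout the stage. By \eqref{eq:cone}, the rest of $g_t$ has norm at most $6K^2L_j$. So $g_t$ is $(7K^2L_j,s_j)$-small for $A=H_+$.

By \eqref{eq:crude} and Lemma~\ref{lem:clean}, every single step of the stage is then taken with $\|g_t\|\le8K^2L_j$. These steps have total length $K^{56}s_j$, so the clock $\tau$ of the stage satisfies $\lambda_0\tau\ge K^4/8$. By (i) and \eqref{eq:cone}, the stage ends with $a_t\ge KL_j/16>L_j$. This contradiction proves (ii).

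By (ii) for $j=0$ and \eqref{eq:cone}, the projection of $\nabla f(y)$ onto $V$ has norm at least $L_0/2$. On $\Ball(y,s_0)$ it differs from its value at $y$ by at most $2\chi s_0$. Hence $\sigma\ge L_0/3$.
\end{proof}

\section{Discussion}
Up to logarithmic factors, the optimal first-order rate for evading saddles needs neither gradient magnitudes, nor momentum, nor adaptive stepsizes. We chose the powers of $K$ to make the inequalities easy to check, and we report no experiments. It would be interesting to find a schedule with the same exponent and a small logarithmic overhead. Our analysis also assumes exact directions and known bounds on $\beta$, $\rho$ and $\Delta$. We do not know how much of the acceleration survives when the directions come from minibatches.

\appendix
\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:size}]
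The claims about sprints hold because $(b_t)$ has period $q\le11\sqrt{r/\ell}$. For cleaners we use induction. The inner scale is $K^9s/\sqrt N=K^{-106}s$, so the length is at most
\[
K^7\big(K^9s+4K^{16}K^{-106}s\big)+2K^{16}s\le4K^{16}s .
\]
The number of steps is at most $N\sqrt{s/\ell}$ times
\[
K^7\big(11K^{4.5}+K^{12}K^{-53}\big)+K^{12}/\sqrt2\le K^{12}.
\]
The bound on the entries is inherited from the sprints. Phase I from round $i$ on, noise included, has length at most $2K^7r_i$. Phase II up to the end of stage $j$ has length at most $10K^{184}s_j$, and Phase III has length at most $5K^{19}s_0$. An epoch consists of $K^{O(1)}$ pieces, each with $\tO(\sqrt\kappa)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The step count follows from Lemma~\ref{lem:size}. Let $J=\lceil K^{640}Q\rceil$. Since $Je^{-K/40}\le\xi$, with probability at least $1-\xi$ the conclusion of Lemma~\ref{lem:saddle} holds in every epoch to which that lemma applies. Work on this event.

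Put $\Phi=f+\frac{s_0}{12}\|\nabla f\|$. Lemma~\ref{lem:large} gives
\[
\Phi(x')\le\Phi(x)-\frac{s_0}{12}\big(\|\nabla f(x)\|+2\sigma\big)+2K^{40}\chi s_0^2 .
\]
If $x$ is an $\epsilon$-SOSP, then $\chi=\gamma$ and $\Phi$ rises by at most $2K^{40}\gamma s_0^2$. Suppose it is not. Since $K^{41}\gamma s_0\le\epsilon$, either $\|\nabla f(x)\|>K^{41}\chi s_0/2$ or Lemma~\ref{lem:saddle} applies. In both cases $\Phi$ falls by at least $K^{41}\gamma s_0^2/25$.

After the first epoch, $\Phi\le f(x_0)+2K^{40}\chi_0s_0^2$, where $\chi_0$ is the value of $\chi$ at $x_0$. If $\chi_0>\gamma$, a step of length $2\chi_0/\rho$ along a suitably signed bottom eigenvector shows that $\Delta\ge\frac23\chi_0^3/\rho^2$. In all cases $\chi_0/\gamma\le2Q$. Since $\Phi\ge\inf f$, the number of epochs that do not begin at an $\epsilon$-SOSP is at most
\[
1+25\left(\frac{\Delta}{K^{41}\gamma s_0^2}+\frac{4Q}K+\frac{2J}K\right)=O(J/K)\le J/100. \qedhere
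\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Run the epochs of Theorem~\ref{thm:main}. Then, for each $j=0,1,\dots$ with $4^{-j}\epsilon^2/(2\alpha)>\delta$, repeat Phase III at scale $s_j$ exactly $K^{341}$ times. Lemma~\ref{lem:local} gives the conclusion.
\end{proof}

\section{Proof of Lemma~\ref{lem:robust} (Stability of Sprints)}\label{app:robust}
Recall that $q=2^k$, where $3\le k=O(\log(K\kappa))$. Put $\psi(X)=|1-X|+X/K$. For an interval $I$ of indices, define
\[
M_I=\sup_{0\le\lambda\le1/4}\ \prod_{t\in I}\psi(b_t\lambda),\qquad \alpha_I=\min_{t\in I}\alpha_t ,
\]
with $M_\emptyset=1$ and $\alpha_\emptyset=\infty$. A \emph{block} of size $m$, where $m\le q$ is a power of two, is an interval $[im,(i+1)m)$ with $i$ an integer.

\paragraph{Step 1: the ordering.}
On a block $I$ of size $m$, the values $\varphi(t)$ form a coset of $\frac1m\mathbb Z$ modulo $1$. Hence $\alpha_I\le1/(2m)$. The identities $\sin^2u-\sin^2\phi=\sin(u-\phi)\sin(u+\phi)$ and $\prod_{j<m}\sin(u+j\pi/m)=2^{1-m}\sin mu$ give, for every complex $\phi$,
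\begin{equation}\label{eq:block}
\prod_{t\in I}\Big(1-\frac{\sin^2\phi}{\sin^2\pi\alpha_t}\Big)=1-\frac{\sin^2m\phi}{\sin^2m\pi\alpha_I}.
\end{equation}

The distance from $1/3$ to $\frac1m\mathbb Z$ is $1/(3m)$. It follows that $\alpha_{[0,q)}=1/(3q)$, and that for indices in $[0,q)$,
\begin{equation}\label{eq:sep}
\alpha_t\ge\frac1{6(t+1)},\qquad \max\{\alpha_i,\alpha_t\}\ge\frac1{6|t-i|}\quad(i\ne t).
\end{equation}
For the first inequality, let $m$ be the least power of two above $t$; then $\varphi(t)\in\frac1m\mathbb Z$. For the second, let $m$ be the least power of two above $|t-i|$. If $\alpha_i$ and $\alpha_t$ were both below $1/(3m)$, then $\varphi(i)$ and $\varphi(t)$ would lie strictly between the same two consecutive multiples of $1/m$. That would force $i\equiv t\pmod m$, which is impossible.

Since $2\alpha_t\le\sin\pi\alpha_t\le\pi\alpha_t$ and $\alpha_t\ge2^{-k}/3$, we also have
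\[
\frac{\alpha_t^{-2}}{6\pi^2}\le b_t\le\frac{\alpha_t^{-2}}4,\qquad\text{and hence}\qquad B\ge\frac{q^2}7\ge\frac{4r}\ell .
\]

\paragraph{Step 2: comparison with the exact product.}
Fix $\lambda\in[0,1/4]$ and put $p=1-1/k$. Write $\lambda=y^{2p}$ with $0\le y\le1/2$, and put $X_t=y^2/\sin^2\pi\alpha_t$, so that $b_t\lambda=X_t^p$.

The function $\psi$ decreases on $[0,1]$ and increases on $[1,\infty)$, and $X^p$ lies between $X$ and $1$. So $\psi(X^p)\le\psi(X)$. If $X\ge3/2$, then $X^p\le(1-\frac1{3k})X$, and therefore $\psi(X^p)\le e^{-1/(3k)}\psi(X)$. Call an index \emph{damping} if $X_t\ge3/2$.

If there is no damping index, every factor $\psi(b_t\lambda)$ is at most $1$, and such a $\lambda$ is consistent with all bounds on $M_I$ claimed below. So assume there is one. Every index with $\alpha_t\le y/4$ is damping. Let $m_0$ be the smaller of $q$ and the least power of two that is at least $2/y$. Then $m_0\le4/y$, and every block of size $m_0$ contains a damping index. Thus a period contains at least $qy/4$ damping indices, and an interval of $l$ indices contains at least $ly/4-2$.

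Squaring both sides shows that $\psi(X)\le|1-(1+\mathrm iK^{-1/2})^2X|$ for $X\ge0$. Put $\phi=\arcsin((1+\mathrm iK^{-1/2})y)$. The derivative of $\arcsin$ has modulus at most $5/4$ on the disc of radius $3/5$, so
\[
|\phi|\le2y,\qquad |\mathrm{Im}\,\phi|\le2K^{-1/2}y\le\frac y{48k},\qquad \psi(X_t)\le\Big|1-\frac{\sin^2\phi}{\sin^2\pi\alpha_t}\Big| .
\]
For a whole period, \eqref{eq:block} equals $\frac13+\frac23\cos2q\phi$, which has modulus at most $e^{qy/(24k)}$. The damping indices contribute a factor of at most $e^{-qy/(12k)}$. Therefore
\begin{equation}\label{eq:period}
M_{[0,q)}\le1 .
\end{equation}
For a block $I$ of size $m$, use $|\sin m\phi|\le\min(1,m|\phi|)\,e^{m|\mathrm{Im}\,\phi|}$ and $\sin m\pi\alpha_I\ge2m\alpha_I$ in \eqref{eq:block}. This gives
\begin{equation}\label{eq:oneblock}
\prod_{t\in I}\psi(X_t)\le e^{my/(24k)}\Big(1+\frac{y_m^2}{\alpha_I^2}\Big),\qquad y_m:=\min(y,1/m).
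\end{equation}

\paragraph{Step 3: intervals inside a period.}
Let $I\subset[0,q)$ have $l\ge1$ indices. Its dyadic decomposition splits it into two pieces. The left piece consists of consecutive blocks of strictly increasing sizes, and the right piece of consecutive blocks of strictly decreasing sizes.

Fix one piece. Let $I_m$ be the union of its blocks of size at most $m$; this is an interval of fewer than $2m$ indices. Let $\Pi_m$ be the product, over these blocks, of the last factor in \eqref{eq:oneblock}. We claim that
\[
\Pi_m\le C_m\Big(1+\frac{y_m^2}{\alpha_{I_m}^2}\Big),\qquad\text{where } C_1=1,\quad C_m=C_{m/2}\,\frac{y_{m/2}^2}{y_m^2}\,\big(1+144m^2y_m^2\big).
\]
Indeed, replacing $y_{m/2}$ by $y_m$ in the previous bound costs at most the ratio shown. If the piece has a block $I'$ of size $m$, then by \eqref{eq:sep} the larger of $\alpha_{I_{m/2}}$ and $\alpha_{I'}$ is at least $1/(12m)$, and the smaller is $\alpha_{I_m}$. This proves the claim.

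When $my\le1$, we have $C_m/C_{m/2}=1+144m^2y^2$, and these factors have a bounded product. When $my>1$, the ratio is at most $580<2^{10}$. So $C_m=O((1+ly)^{10})$ for $m\le l$.

By \eqref{eq:sep}, the larger of the minima of $\alpha_t$ over the two pieces is at least $1/(6l)$. Multiplying the bounds for the two pieces and including the damping,
\[
\prod_{t\in I}\psi(b_t\lambda)=O\Big((1+ly)^{22}\Big(1+\frac{y^2}{\alpha_I^2}\Big)e^{-ly/(24k)}\Big).
\]
Maximizing over $y$ gives
\begin{equation}\label{eq:interval}
M_I=O(k^{24})\big(1+(l\alpha_I)^{-2}\big).
\end{equation}

\paragraph{Step 4: summation.}
By \eqref{eq:period}, \eqref{eq:interval} and the first part of \eqref{eq:sep}, $M_{[0,t)}=O(k^{24})\le K$ for every $t$.

Next let $i<t$ with $i<q$. If $t>q$, split $[i+1,t)$ at $q$; by periodicity the second part contributes $O(k^{24})$. Applying \eqref{eq:interval} to the part inside the first period,
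\[
M_{[i+1,t)}=O(k^{48})\Big(1+\sum_{i<j<q}\frac{b_j}{(j-i)^2}\Big).
\]
We claim that $\sum_{i\ne j}b_ib_j/(j-i)^2=O(kB)$, where both indices lie in $[0,q)$. By symmetry we may fix $j$ and sum only over $i$ with $\alpha_i\ge\alpha_j$. For a power of two $m\le q$, those $i$ with $m/2\le|j-i|<m$ lie in at most three blocks of size $m$. By \eqref{eq:sep} they satisfy $\alpha_i\ge1/(6m)$. Since each block is a coset of $\frac1m\mathbb Z$, their numbers $b_i$ sum to $O(m^2)$. So each of the $k$ values of $m$ contributes $O(b_j)$, which proves the claim.

The same argument applies to the indices $i$ in each of the $N$ periods. Thus, for $t\le Nq$,
\[
\sum_{i<t}b_iM_{[i+1,t)}=O(k^{49})NB\le KNB,\qquad\text{that is,}\qquad\sum_{i<t}\eta_iM_{[i+1,t)}\le Kr .
\]

\paragraph{Step 5: conclusion.}
For $\lambda\in[0,\beta]$ put $\lambda'=r\lambda/(NBG)$. Then $\eta_j\lambda/G=b_j\lambda'$, and $\lambda'\le1/4$ because $G\ge\beta\ell$ and $B\ge4r/\ell$. For an admissible sequence,
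\[
|1-h_j\lambda|\le\psi_j:=|1-b_j\lambda'|+\frac{b_j\lambda'}{2K}\le\psi(b_j\lambda').
\]
With Step 4, this proves the first two bounds of the lemma. For two admissible sequences and any interval $I\subset[0,t)$, telescoping gives
\[
\Big|\prod_{j\in I}(1-h_j\lambda)-\prod_{j\in I}(1-h'_j\lambda)\Big|\le\varrho\sum_{i\in I}b_i\lambda'\prod_{j\in I\setminus\{i\}}\psi_j\le2K\varrho\prod_{j\in I}\Big(\psi_j+\frac{b_j\lambda'}{2K}\Big)\le2K\varrho\,M_I .
\]
The middle inequality follows by expanding the last product. This proves the remaining bounds. \qed

\section{Proof of Lemma~\ref{lem:couple} (Coupling)}\label{app:couple}
Write $r=r_i$ and $G=G_i$, so that $\chi r=KG$. Count time from the start of the sprint, which has $T$ steps. Let $v$ be a unit vector with $Hv=-\chi v$.

Consider two values of the noise for which the round is stuck. Mark the second trajectory with primes, and write $\partial$ for differences, so that $\partial g_t=g_t-g_t'$. Suppose that $\partial x_0=-uv$ with $u>0$. We will show that $u\le e^{-K/4}r$.

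This implies the lemma. The noise radius is at least $e^{-K/8}r$, so every line parallel to $v$ meets the set of stuck noise vectors in a set of diameter at most $e^{-K/8}$. The volume of the unit ball of $\reals^{d-1}$ is at most $\sqrt d$ times that of the unit ball of $\reals^d$.

\paragraph{Basic differences.}
By Lemma~\ref{lem:steady}(b), both gradient norms stay within $6K^{-2}G$ of $G$ for $t<T$. Put $D_t=\max_{j\le t}\|\partial g_j\|$. For $j\le t$ with $j<T$,
\[
\|\partial\hg_j\|\le\frac{3D_t}G,\qquad |\partial h_j|\le\frac{2D_t}G\cdot\frac{\eta_j}G .
\]
Also $\|\partial g_0-\chi uv\|\le\zeta_0u$, so $u\le2D_0/\chi\le rD_0/G$. Hence $\|\partial x_j\|\le4rD_t/G$ for $j\le t+1$. Since $\mu_j=\eta_j(H-\bar H_j)\hg_j$ and $\rho r\le\zeta_0$, we obtain from \eqref{eq:fine}
\[
\|\partial\mu_j\|\le\frac{7\zeta_0\eta_jD_t}G,\qquad \|\partial e_j\|\le\frac{4\lambda_0\eta_jD_t}G .
\]

\paragraph{The difference stays close to $V$.}
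Subtract the two instances of \eqref{eq:duhamel}, with all polynomials evaluated at $A$:
\[
\partial w_t=P_{0,t}\,\partial w_0+(\partial P_{0,t})w_0'+\sum_{j<t}P_{j+1,t}\,\partial e_j+\sum_{j<t}(\partial P_{j+1,t})e_j' .
\]
Apply Lemma~\ref{lem:robust} with $\varrho=2D_t/G$. The first term is at most $K\zeta_0u$, the third at most $4K\lambda_0rD_t/G$, and the fourth at most $4K^2\varrho\lambda_0r$. Since $\lambda_0r=K^{-8}G$, each is $O(K^{-6}D_t)$.

For the second term, let $\tau'$ be the clock of the primed sprint. We have
\[
|\partial P_{0,t}(\lambda)|\le8K^2\varrho\min(1,\tau'\lambda).
\]
If $\tau'\lambda\ge1/4$, this follows from Lemma~\ref{lem:robust}. Otherwise all factors of both products lie in $[0,1]$, and the difference is at most $\lambda\sum_{j<t}|\partial h_j|\le2\varrho\tau'\lambda$. By Lemma~\ref{lem:steady}(b), the second term is therefore at most $32D_t/K$.

Altogether $\|\partial w_t\|\le D_t/2$ for every $t$, and so
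\begin{equation}\label{eq:dom}
D_t\le2\max_{j\le t}\|\partial z_j\| .
\end{equation}

\paragraph{The difference grows along $v$.}
By \eqref{eq:power},
\[
\partial z_{t+1}=(I-h_tH)\,\partial z_t-(\partial h_t)Hz_t'+\mathrm{proj}_V\,\partial\mu_t .
\]
Since $\|Hz_t'\|\le\chi K^{-2}G$, the last two terms have total norm at most $3K^{-2}\chi h_tD_t$. On $V$, the operator $I-h_tH$ has norm $1+\chi h_t$, and it multiplies $v$ by exactly this number.

Put $\Pi_t=\prod_{j<t}(1+\chi h_j)$. We claim that
\[
\|\partial z_t-\Pi_t\chi uv\|\le\Pi_t\chi u/2\qquad\text{for all }t\le T.
\]
If this holds before time $t$, then \eqref{eq:dom} gives $D_j\le3\Pi_j\chi u$ for $j<t$. Using $\chi\tau\le2K$,
\[
\|\partial z_t-\Pi_t\chi uv\|\le\Pi_t\zeta_0u+\sum_{j<t}\frac{\Pi_t}{\Pi_{j+1}}\cdot9K^{-2}\chi h_j\,\Pi_j\chi u\le\Pi_t\chi u\Big(K^{-155}+\frac{18}K\Big).
\]
This proves the claim.

Every step has $\chi h_j\le2K/N\le1$, and $\chi\tau\ge K/2$. So $\Pi_T\ge e^{\chi\tau/2}\ge e^{K/4}$. On the other hand, $\|\partial z_T\|\le2K^{-2}G$ because both rounds are stuck. Hence
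\[
u\le4K^{-2}e^{-K/4}G/\chi\le e^{-K/4}r ,
\]
as required. \qed

\end{document}
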